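\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\bf Contraction of Value Functions on Compact Riemannian Manifolds and Conjugate Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time-homogeneous stochastic control systems on a compact Riemannian manifold without boundary, and study the best constant $\kappa$ such that the value function satisfies $\Lip V(t,\cdot)\le e^{-\kappa(T-t)}\Lip h$ for every terminal cost $h$ and zero running cost. We first compute $\kappa$ in terms of the coefficients. We then prove that some control system has $\kappa>0$ if and only if every complete geodesic has conjugate points, and that one scalar Brownian motion then suffices. When the covariance is confined to a compact, convex, orthogonally invariant set and the drift is unrestricted, we determine the supremum of $\kappa$. For Brownian noise it is half the least mean of the Ricci curvature over the invariant measures of the geodesic flow. Finally, a Riemannian torus carries a nondegenerate system with $\kappa\ge0$ if and only if it is flat.
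\end{abstract}

\section{Introduction and main results}

We first fix the geometric notation; see \cite{doCarmo} for background. Let $(M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$. We write $\rho$ for the distance, $D$ for the Levi-Civita connection and $SM$ for the unit tangent bundle. Symmetric tensors of order two are identified with symmetric endomorphisms. Geodesics have unit speed, $\gamma_v$ is the geodesic with initial velocity $v$, and $\varphi_sv:=\dot\gamma_v(s)$ is the geodesic flow.

For $v\in SM$, let $\Pi_v$ be the orthogonal projection onto $v^\perp$ and let $R_v$ be the Jacobi operator. Thus $R_vv=0$, $\la R_v\xi,\xi\ra$ is the sectional curvature of the plane spanned by $v$ and a unit vector $\xi\perp v$, and $\Ric(v)=\tr R_v$. Along a geodesic $\gamma$ we write $\Pi$ and $R$ for $\Pi_{\dot\gamma}$ and $R_{\dot\gamma}$, and a prime for the covariant derivative. The index form of a piecewise $C^1$ vector field $J$ along $\gamma:[0,\ell]\to M$ is
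$$I(J):=\int_0^\ell\big(|\Pi J'|^2-\la RJ,J\ra\big)\,ds .$$
It depends only on $\Pi J$. A symmetric endomorphism $A$ is \emph{transverse} to $v$ if $Av=0$. A \emph{Riccati solution} is a field of symmetric endomorphisms along a geodesic, transverse to $\dot\gamma$, such that
$$A'+A^2+R=0.$$
We also fix a Nash embedding $M\subset\R^{n_1}$ and let $E_1,\dots,E_{n_1}$ be the tangential parts of the coordinate vectors, so that $\sum_lE_l\otimes E_l=\Id$.

Let $W$ be an $m$-dimensional Brownian motion, with $m$ arbitrary, and let $U$ be a compact subset of a Euclidean space. Controls are $U$-valued processes, progressively measurable for the filtration of $W$. A \emph{control system} $\Sigma$ is a Stratonovich equation
\begin{equation}\label{system}
dX(s)=b(X(s),u(s))\,ds+\sum_{i=1}^m\sigma_i(X(s),u(s))\circ dW^i(s)
\end{equation}
whose coefficients satisfy the following assumption.

\begin{assumption}\label{ass}
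The vector fields $b(\cdot,u)$ are $C^1$ and the vector fields $\sigma_i(\cdot,u)$ are $C^2$. They and their derivatives up to these orders are continuous on $M\times U$. Moreover, $b$, $\sigma_i$ and $D\sigma_i$ are Lipschitz in $u$, uniformly in $x$.
\end{assumption}

The covariance and the It\^o drift are $a:=\sum_i\sigma_i\otimes\sigma_i$ and $b_0:=b+\frac12\sum_iD_{\sigma_i}\sigma_i$. We call $\Sigma$ \emph{nondegenerate} if $a$ is positive definite on $M\times U$, and \emph{uncontrolled} if $U$ is a point. For Lipschitz functions $f,h:M\to\R$, the value function is
$$V(t,x):=\inf_{u(\cdot)}\mathbb{E}\Big(\int_t^Tf(X(s))\,ds+h(X(T))\Big),\qquad X(t)=x .$$
It is continuous, and $w(t,x):=-V(T-t,x)$ is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
\partial_tw=H(x,\nabla w,D^2w)-f,\qquad w(0,\cdot)=-h,
\end{equation}
where
\begin{equation}\label{ham}
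H(x,p,A):=\max_{u\in U}\Big\{\tfrac12\tr\big(a(x,u)A\big)+\la b_0(x,u),p\ra\Big\}.
\end{equation}
See Gao and L\"u \cite[Theorem 1.3]{GL}. Their convention $m\le n$ plays no role in this fact, which also follows from the Euclidean theory \cite{FS} after embedding $M$.

\begin{definition}
The \emph{curvature} $\kappa(\Sigma)$ of a control system is the supremum of all $\kappa\in\R$ such that, when $f=0$,
\begin{equation}\label{contr}
\Lip V(t,\cdot)\le e^{-\kappa(T-t)}\Lip h\qquad\text{for all Lipschitz $h$ and all }0\le t\le T.
\end{equation}
\end{definition}

The name comes from the theorem of von Renesse and Sturm \cite{vRS}: for Brownian motion, $\kappa=\frac12\min_{SM}\Ric$. It matters that there is no prefactor in \eqref{contr}. With a prefactor, Brownian motion has a positive rate on every compact manifold. We study the following problem.

\smallskip
\textbf{Problem (C).} Which Riemannian manifolds carry a control system of positive curvature? How large can the curvature be when the size of the noise is prescribed?
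\smallskip

The problem arises from the development of dynamic programming on manifolds. Duncan \cite{Duncan} treated Brownian motion with a controlled drift. Zhu \cite{Zhu} let the control act on the noise, but assumed that the diffusion vector fields are parallel. Gao and L\"u \cite{GL} removed this assumption by estimating $D^2\rho^2$ through Jacobi fields on all pairs of tangent vectors, extending an estimate of \cite{AFS}. They also proved that $V$ is Lipschitz in space, with a constant obtained from Gronwall's inequality. For parallel fields the terms $\la R_v\sigma_i,\sigma_i\ra$ vanish, and in \cite{GL} they are treated as errors. Problem (C) asks how much a controller can gain from these terms.

For uncontrolled systems much is known. For Brownian motion with a drift, $2\kappa$ is the lower bound of the Bakry-\'Emery tensor \cite{BE,vRS}. For general diffusions, $\kappa$ is the lower bound of Ollivier's coarse Ricci curvature \cite{Ollivier}, which was computed by Veysseire \cite{Veysseire}. Topological obstructions to the contraction of stochastic flows are given in \cite{ER}, and differential criteria for the contraction of a given equation appear in the recent works \cite{Wu,KLS}. For nonlinear equations in $\R^n$, sufficient conditions for Lipschitz bounds come from Barles' weak Bernstein method \cite{Barles} and from the nonexpansivity condition of \cite{BGQ}. We are not aware of earlier work on Problem (C) itself.

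Our first result is an exact formula for $\kappa(\Sigma)$. For a unit vector $v\in T_xM$, an endomorphism $A$ transverse to $v$, and $u\in U$, put
$$Q(v,A,u):=\frac12\sum_{i=1}^m\Big(|A\sigma_i|^2-2\la A\sigma_i,D_v\sigma_i\ra+\la R_v\sigma_i,\sigma_i\ra\Big)-\la D_vb_0,v\ra ,$$
with the coefficients evaluated at $(x,u)$. This function is bounded below. We call the triple $(v,A,u)$ \emph{active} if $u$ attains the maximum in the definition of $H(x,v,A)$.

\begin{theorem}\label{T1}
For a control system $\Sigma$ and $\kappa\in\R$, the following are equivalent:
\begin{itemize}
\item[(i)] $\kappa(\Sigma)\ge\kappa$;
\item[(ii)] $s\mapsto H(\gamma(s),\dot\gamma(s),A(s))+\kappa s$ is nonincreasing for every Riccati solution $A$ along every geodesic segment $\gamma$;
\item[(iii)] $Q(v,A,u)\ge\kappa$ for every active triple.
\end{itemize}
In this case, for all Lipschitz functions $f,h:M\to\R$,
\begin{equation}\label{lipf}
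\Lip V(t,\cdot)\le e^{-\kappa(T-t)}\Lip h+\Lip f\int_0^{T-t}e^{-\kappa s}\,ds .
\end{equation}
\end{theorem}

For uncontrolled systems this is a form of Veysseire's formula, and the implication from (iii) to (i) is in the spirit of \cite{Barles}. The point for us is that only active triples count, so individual controls need not contract. This leads to the answer to the first part of Problem (C).

\begin{theorem}\label{T2}
The following are equivalent:
\begin{itemize}
\item[(a)] every geodesic $\gamma:\R\to M$ contains a pair of conjugate points;
\item[(b)] there is a control system with $\kappa(\Sigma)>0$;
\item[(c)] there is a control system with smooth coefficients, $m=1$ and $\kappa(\Sigma)>0$;
\item[(d)] there is a nondegenerate control system with smooth coefficients and $\kappa(\Sigma)>0$.
\end{itemize}
These conditions imply that $\pi_1(M)$ is finite.
\end{theorem}

Myers' theorem derives (a) from $\Ric>0$, and its converse is false. By Theorem \ref{T2}, the converse becomes true when the heat equation is replaced by the class of HJB equations.

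Speeding up a system multiplies its curvature, so the second part of Problem (C) requires a constraint. A \emph{noise budget} is a nonempty compact convex set $\cA\ne\{0\}$ of positive semidefinite $n\times n$ matrices, invariant under orthogonal conjugation. It defines a set of endomorphisms of each tangent space. Put
$$\mathsf s_\cA(B):=\max_{a\in\cA}\tr(aB),\qquad
G_\cA(\ell):=\inf_{\gamma,A}\int_0^\ell\mathsf s_\cA(A'+A^2+R)\,ds .$$
The infimum is taken over all geodesics $\gamma:[0,\ell]\to M$ and all smooth transverse fields $A$ along $\gamma$ with compact support in $(0,\ell)$. For example, if $\cA=\{0\le a\le\Id\}$, then $\mathsf s_\cA(B)$ is the sum of the positive eigenvalues of $B$.

\begin{theorem}\label{T3}
For every noise budget $\cA$, the limit below exists and
$$\sup\big\{\kappa(\Sigma):\ a(x,u)\in\cA\text{ for all }(x,u)\big\}=\lim_{\ell\to\infty}\frac{G_\cA(\ell)}{2\ell}.$$
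In the supremum, $U$, $m$ and the size of the drift are unrestricted.
\end{theorem}

For Duncan's model the limit is explicit.

\begin{corollary}\label{C1}
Among all control systems $dX=b(X,u)\,ds+\sum_lE_l(X)\circ dW^l$,
\begin{equation}\label{ergodic}
\sup\kappa(\Sigma)=\frac12\min_\mu\int_{SM}\Ric\,d\mu ,
\end{equation}
where $\mu$ ranges over the invariant probability measures of the geodesic flow. This number is positive if and only if $\int_0^\ell\Ric(\dot\gamma)\,ds\to+\infty$ as $\ell\to\infty$ along every geodesic.
\end{corollary}

The last condition is the hypothesis of Ambrose's compactness theorem \cite{Ambrose}, imposed at every point. The next result shows that control of the drift reaches metrics that no uncontrolled diffusion reaches, and that control of the drift under Brownian noise does not reach all the metrics in Theorem \ref{T2}.

\begin{proposition}\label{P1}
\begin{itemize}
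\item[1)] There is a metric on $S^2$ for which the number \eqref{ergodic} is positive, while every uncontrolled system, whatever its noise and drift, has $\kappa(\Sigma)\le0$.
\item[2)] If a compact semisimple Lie group acts transitively on $M$ by isometries, then the conditions of Theorem \ref{T2} hold. This includes Berger spheres for which the number \eqref{ergodic} is negative.
\end{itemize}
\end{proposition}

Our last result concerns the borderline case. It extends to HJB equations Bochner's theorem that a torus with $\Ric\ge0$ is flat. Some nondegeneracy is needed, since the zero system has curvature $0$ for every metric.

\begin{theorem}\label{T4}
Let $g$ be a Riemannian metric on $\R^n/\mathbb Z^n$. There is a nondegenerate control system with $\kappa(\Sigma)\ge0$ if and only if $g$ is flat.
\end{theorem}

\begin{remark}
In \eqref{lipf} the running cost does not depend on the control, unlike in \cite{GL}. We do not claim that the suprema above are attained. We also do not know whether every compact manifold with finite fundamental group has a metric satisfying (a).
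\end{remark}

The main step is to build a control system from vector fields of negative index along geodesics. The construction has three ingredients.
\begin{enumerate}
\item The control contains a vector $z$ with $|z|\le1$, and the drift contains the term $Kz$ with $K$ large. This term contributes nothing to the derivative in (ii), but it pushes the optimal $z$ towards the gradient direction. The noise can therefore depend on the geodesic in that direction.
\item The control also contains a phase, which selects a point on a vector field of negative index. The value of the field at that point is the diffusion vector.
\item The drift is corrected by the index accumulated up to that phase. This turns a gain on average into a pointwise gain, as coboundaries do in ergodic optimization \cite{Jenkinson}.
\end{enumerate}

Section \ref{s2} contains this construction and the other auxiliary results. The main results are proved in Section \ref{s3}.

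\section{Some preliminary results}\label{s2}

Subsections \ref{s21} and \ref{s22} provide the tools for Theorem \ref{T1}. They apply without change on a Riemannian covering of $M$, with the lifted system. Subsection \ref{s23} constructs control systems, and Subsection \ref{s24} provides the fields that give the optimal rate.

\subsection{The Riccati equation}\label{s21}

Let $A$ be a $C^1$ transverse field and $J$ a $C^1$ vector field along a geodesic. Expanding the last square and using $AJ\perp\dot\gamma$, we obtain
\begin{equation}\label{identity}
\la AJ,J\ra'=\la(A'+A^2+R)J,J\ra+|\Pi J'|^2-\la RJ,J\ra-|\Pi J'-AJ|^2 .
\end{equation}
The following lemma goes back to E. Hopf and Green \cite{Green}.

\begin{lemma}\label{Lgreen}
A geodesic $\gamma:\R\to M$ without conjugate points carries a bounded Riccati solution defined on $\R$.
\end{lemma}

\begin{proof}
Let $Z_r$ solve $Z''+RZ=0$ on $\dot\gamma^\perp$, with $Z_r(-r)=0$ and $Z_r'(-r)=\Id$. Then $A_r:=Z_r'Z_r^{-1}$, extended by zero on $\dot\gamma$, is a Riccati solution on $(-r,\infty)$. Let $s>1-r$. Integrate \eqref{identity} over $[s-1,s]$ and over $[s,s+1]$, taking for $J$ a parallel field times the affine function that equals $1$ at $s$ and $0$ at the other end. This bounds the operator norm of $A_r(s)$ by $1+\max\|R_v\|$. A subsequence of $A_r$ converges locally uniformly to the required solution.
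\end{proof}

\begin{lemma}\label{Lder}
Let $A$ be a $C^1$ transverse field along a geodesic $\gamma$, and put $F(s):=H(\gamma(s),\dot\gamma(s),A(s))$. Then $F$ is locally Lipschitz, and its right derivative is
$$F'(s+)=\max\Big\{-Q(\dot\gamma,A,u)+\tfrac12\tr\big(a(\gamma,u)(A'+A^2+R)\big):\ (\dot\gamma(s),A(s),u)\text{ is active}\Big\}.$$
In particular, conditions (ii) and (iii) of Theorem \ref{T1} are equivalent.
\end{lemma}

\begin{proof}
For fixed $u$, the expression in braces is the derivative of $\frac12\sum_i\la A\sigma_i,\sigma_i\ra+\la b_0,\dot\gamma\ra$. It is continuous in $(s,u)$, and $U$ is compact. The formula is therefore Danskin's rule for the derivative of a maximum. The last assertion follows because every pair $(v,A)$ with $Av=0$ is the initial value of a local Riccati solution.
\end{proof}

\subsection{Estimates related to the distance function}\label{s22}

In this subsection $\gamma:[0,\ell]\to M$ is a minimizing geodesic from $x$ to $y\ne x$. For $\eta>0$, put
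$$I_\eta(J):=I(J)+\eta\int_0^\ell|\Pi J|^2\,ds .$$
Since $y$ may lie in the cut locus of $x$, we replace $\rho$ by a smooth upper barrier, in the manner of Calabi.

\begin{lemma}\label{Lbar}
For every $\eta>0$ there is a smooth function $\psi\ge\rho$ near $(x,y)$ such that $\psi(x,y)=\ell$, $\nabla\psi(x,y)=(-\dot\gamma(0),\dot\gamma(\ell))$, and
$$D^2\psi(x,y)\big((J(0),J(\ell))^{\otimes2}\big)\le I_\eta(J)$$
for every piecewise $C^1$ field $J$ along $\gamma$.
\end{lemma}

\begin{proof}
Since $\gamma$ is minimizing, $I_\eta$ is positive definite on normal fields that vanish at both ends. Hence, for $\xi\in T_xM$ and $\zeta\in T_yM$, the problem
$$J''+RJ=\eta\Pi J,\qquad J(0)=\xi,\quad J(\ell)=\zeta$$
has a unique solution $J_{\xi,\zeta}$. It is linear in $(\xi,\zeta)$ and minimizes $I_\eta$ among fields with these boundary values. For small $(\xi,\zeta)$, let $\psi(\exp_x\xi,\exp_y\zeta)$ be the length of the curve $s\mapsto\exp_{\gamma(s)}J_{\xi,\zeta}(s)$. Then $\psi$ is smooth and $\psi\ge\rho$. The first and second variation formulas give the stated gradient and $D^2\psi((\xi,\zeta)^{\otimes2})=I(J_{\xi,\zeta})\le I_\eta(J_{\xi,\zeta})$.
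\end{proof}

\begin{lemma}\label{Lmat}
Assume condition (iii) of Theorem \ref{T1}, and put $C_a:=\max\tr a$. Let $Y_0$ and $Y_1$ be symmetric endomorphisms of $T_xM$ and $T_yM$ such that
\begin{equation}\label{matrix}
\la Y_1J(\ell),J(\ell)\ra\le\la Y_0J(0),J(0)\ra+I_\eta(J)
\end{equation}
for every piecewise $C^1$ field $J$ along $\gamma$. Then
$$H(y,\dot\gamma(\ell),Y_1)-H(x,\dot\gamma(0),Y_0)\le(-\kappa+C_a\eta)\,\ell .$$
\end{lemma}

\begin{proof}
Let $v=\dot\gamma(0)$. Adding $\lambda(1-s/\ell)\dot\gamma$ to $J$ changes neither $J(\ell)$ nor $I_\eta(J)$. By \eqref{matrix}, the infimum
$$\la A_0\xi,\xi\ra:=\inf_{\lambda\in\R}\la Y_0(\xi+\lambda v),\xi+\lambda v\ra$$
is therefore finite for every $\xi$. It defines a symmetric endomorphism $A_0\le Y_0$ with $A_0v=0$, and \eqref{matrix} still holds with $A_0$ in place of $Y_0$.

Let $Z$ solve $Z''+RZ=2\eta Z$ on $\dot\gamma^\perp$, with $Z(0)=\Id$ and $Z'(0)=A_0$. For $\xi\perp v$ and $J=Z\xi$, integration by parts gives
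\begin{equation}\label{parts}
\la A_0\xi,\xi\ra+I_{2\eta}\big(J|_{[0,s]}\big)=\la J'(s),J(s)\ra .
\end{equation}
Suppose that $Z(s)\xi=0$ for some $s\in(0,\ell]$ and $\xi\ne0$. Extending $J|_{[0,s]}$ by zero, we get from \eqref{matrix} and \eqref{parts} that
$$0\le\la A_0\xi,\xi\ra+I_\eta(J)<\la A_0\xi,\xi\ra+I_{2\eta}(J)=0,$$
which is absurd. So $Z$ is invertible on $[0,\ell]$. The field $A:=Z'Z^{-1}$, extended by zero on $\dot\gamma$, is symmetric and satisfies
$$A(0)=A_0,\qquad A'+A^2+R=2\eta\Pi .$$
Applying \eqref{matrix} and \eqref{parts} to the fields $Z\xi+\lambda s\dot\gamma$, whose values at $\ell$ fill $T_yM$, we find $Y_1\le A(\ell)$. Since $H$ is nondecreasing in its last argument, the difference to be estimated is at most $F(\ell)-F(0)$. By Lemma \ref{Lder}, this is at most $(-\kappa+C_a\eta)\ell$.
\end{proof}

\subsection{From vector fields along geodesics to control systems}\label{s23}

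\begin{lemma}\label{Lreal}
Let $\cA$ be a noise budget, $\ell>0$, $c\ge0$, $\kappa\in\R$ and $k\in\mathbb N$. Suppose that every geodesic $\gamma:[0,\ell]\to M$ carries smooth vector fields $J_1,\dots,J_k$ such that:
\begin{itemize}
\item[1)] $\sum_iJ_i\otimes J_i$ takes values in $\cA$, equals $c\,\Id$ at $s=0$ and $s=\ell$, and is positive definite on $[0,\ell]$ if $c>0$;
\item[2)] $-\frac12\sum_iI(J_i)>\kappa\ell$.
\end{itemize}
Then there is a control system with smooth coefficients and covariance in $\cA$ that satisfies condition (ii) of Theorem \ref{T1}. If $c=0$, one can take $m=k$.
\end{lemma}

\begin{proof} The proof has three steps.

\textbf{Step 1. Finitely many smooth families.} Given $v_0\in SM$, choose a smooth orthonormal frame near its base point, and transport it in parallel along $\gamma_v$ for $v$ near $v_0$. Keeping the components of the $J_i$ fixed, we obtain fields along $\gamma_v$ that depend smoothly on $v$. They satisfy 1) by the invariance of $\cA$, and 2) by continuity.

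By compactness, there are open sets $O_1,\dots,O_r\subset SM$, smooth families $J^j_i(v,s)$ satisfying 1) and 2) for $v\in O_j$, and smooth functions $\theta_j:SM\to[0,\pi/2]$ supported in $O_j$, such that the sets $\{\theta_j=\pi/2\}$ cover $SM$. For $v\in SM$ and $\lambda\in[0,1]$, let $\mathbf J^j_1(v,s,\lambda),\dots,\mathbf J^j_m(v,s,\lambda)$ be the list
$$\sin\big(\lambda\theta_j(v)\big)J^j_i(v,s)\quad(i\le k),\qquad \sqrt c\,\cos\big(\lambda\theta_j(v)\big)E_l(\gamma_v(s))\quad(l\le n_1).$$
The second group is omitted if $c=0$. The sum $\sum_i\mathbf J_i^j\otimes\mathbf J_i^j$ is a convex combination of $\sum_iJ^j_i\otimes J^j_i$ and $c\,\Id$, so the new families satisfy 1). For $\tau\in[0,\ell]$, put
$$\Psi^j(v,\tau):=-\frac12\sum_{i=1}^mI\big(\mathbf J^j_i(v,\cdot,1)|_{[0,\tau]}\big)-\kappa_1\tau .$$
By 2) and compactness, we can fix $\kappa_1>\kappa$ so that
\begin{equation}\label{gain}
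\max_j\Psi^j(v,\ell)>0\qquad\text{for all }v\in SM .
\end{equation}

\textbf{Step 2. The system.} Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi=0$ near $0$ and $\chi(1)=1$. For $z\in T_xM$ with $0<|z|\le1$, put $\bar v:=\varphi_{-\tau}(z/|z|)$ and
$$\xi_i(z,\tau,j):=\mathbf J^j_i\big(\bar v,\tau,\chi(|z|)\big)\in T_xM,\qquad \beta(z,\tau,j):=\chi(|z|)\,\Psi^j(\bar v,\tau).$$
For small $|z|$ these depend only on $x$, so they extend smoothly to $z=0$. Let
$$U:=\{y\in\R^{n_1}:|y|\le1\}\times[0,\ell]\times\{1,\dots,r\}.$$
For $u=(y,\tau,j)$ and $z=\sum_ly_lE_l(x)$, define
$$\sigma_i(x,u):=\xi_i(z,\tau,j),\qquad b_0(x,u):=\big(K+\beta(z,\tau,j)\big)z,\qquad b:=b_0-\tfrac12\sum_iD_{\sigma_i}\sigma_i ,$$
where $K>0$ will be chosen large. The coefficients are smooth and the covariance lies in $\cA$. As $y$ varies, $z$ fills the closed unit ball of $T_xM$. Hence
\begin{equation}\label{Hz}
H(x,v,A)=\max_{|z|\le1,\ \tau,\ j}\Big\{\frac12\sum_i\la A\xi_i,\xi_i\ra+(K+\beta)\la z,v\ra\Big\}.
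\end{equation}
Let $|v|=1$. Taking $z=v$, $\tau=\ell$ and a suitable $j$, we see from \eqref{gain} that
\begin{equation}\label{Hlow}
H(x,v,A)>\frac c2\tr A+K .
\end{equation}
When $\tau=0$, the expression in braces in \eqref{Hz} equals $\frac c2\tr A+K\la z,v\ra$. Therefore every maximizer has $\tau>0$.

\textbf{Step 3. Monotonicity.} Let $A$ be a Riccati solution along $\gamma$, and let $F$ be as in Lemma \ref{Lder}. It suffices to show that $F'(s_0)\le-\kappa$ at every interior point $s_0$ where $F$ is differentiable.

Let $v=\dot\gamma(s_0)$ and let $(z,\tau,j)$ be a maximizer in \eqref{Hz} at $s_0$. For $s\le s_0$ near $s_0$, let $z(s)$ be the parallel transport of $z$ along $\gamma$, and let $\tau(s):=\tau+s-s_0$. Since $\tau>0$, we have $\tau(s)\in[0,\ell]$. Denote by $\widetilde F(s)$ the expression in braces in \eqref{Hz}, evaluated at $\dot\gamma(s)$, $A(s)$ and $(z(s),\tau(s),j)$. Then $\widetilde F\le F$ with equality at $s_0$, so $F'(s_0)\le\widetilde F'(s_0-)$.

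The product $\la z(s),\dot\gamma(s)\ra$ is constant. Thus \eqref{identity} gives
\begin{equation}\label{key}
-\widetilde F'(s_0-)=\frac12\sum_i|\Pi\xi_i'-A\xi_i|^2+\Theta,
\end{equation}
where
$$\Theta:=\frac12\sum_i\big(\la R\xi_i,\xi_i\ra-|\Pi\xi_i'|^2\big)-\beta'\la z,v\ra .$$
Here $\xi_i'$, $\beta'$ and $\Theta$ are continuous functions of $(v,z,\tau,j)$, which ranges over a compact set. They depend neither on $A$ nor on $K$.

If $z=v$, then $\bar v=\varphi_{-\tau(s)}\dot\gamma(s)$ does not depend on $s$, and the definition of $\Psi^j$ gives $\Theta=\kappa_1$. Hence there is $\delta>0$, independent of $K$, such that $\Theta\ge\kappa$ whenever $\la z,v\ra\ge1-\delta$. In this case \eqref{key} gives the claim.

Suppose instead that $\la z,v\ra<1-\delta$, and write $a=\sum_i\xi_i\otimes\xi_i$. Since $(z,\tau,j)$ is a maximizer, \eqref{Hlow} gives
$$\tfrac12\tr\big((a-c\,\Id)A\big)\ge K\delta-\max|\beta| .$$
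The left side is at most $C(\sum_i|A\xi_i|^2)^{1/2}$, with $C$ independent of $A$ and $K$. For $c=0$ this is the Cauchy-Schwarz inequality. For $c>0$ it holds because $\sum_i|A\xi_i|^2=\tr(aA^2)$ and $a$ is uniformly positive definite. So $\sum_i|A\xi_i|^2$ is uniformly large when $K$ is large. Since $\xi_i'$ and $\Theta$ are bounded, the right side of \eqref{key} then exceeds $\kappa$.
\end{proof}

\subsection{A duality result along one geodesic}\label{s24}

Averaging a nonzero element of a noise budget $\cA$ over the orthogonal group, we find $c>0$ with $c\,\Id\in\cA$. Fix such a $c$.

\begin{lemma}\label{Ldual}
There is a constant $C$, depending only on $(M,g)$, $\cA$ and $c$, with the following property. Every geodesic $\gamma:[0,\ell]\to M$ with $\ell\ge4$ carries smooth vector fields $J_1,\dots,J_n$ that satisfy condition 1) of Lemma \ref{Lreal} and
$$-\sum_iI(J_i)\ge G_\cA(\ell)-C\sqrt\ell .$$
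\end{lemma}

\begin{proof}
We work in a parallel orthonormal frame, in which $\dot\gamma$ is a constant vector $v$. For matrices, $|\cdot|$ is the Hilbert-Schmidt norm.

\textbf{Step 1. Minimax.} For a measurable map $a:[0,\ell]\to\cA$ and a transverse field $A\in C_c^\infty(0,\ell)$, put
$$\Gamma(a,A):=\int_0^\ell\tr\big(a(A'+A^2+R)\big)\,ds .$$
These maps $a$ form a convex, weakly compact subset of $L^2$. The function $\Gamma$ is linear and weakly continuous in $a$, and convex and $C^1$-continuous in $A$. Moreover,
$$\max_a\Gamma(a,A)=\int_0^\ell\mathsf s_\cA(A'+A^2+R)\,ds\ge G_\cA(\ell).$$
By Sion's minimax theorem \cite{Sion}, there is one map $a$ such that $\Gamma(a,A)\ge G_\cA(\ell)$ for all $A$. That is,
\begin{equation}\label{weak}
-\int_0^\ell\tr\big(a(A'+A^2)\big)\,ds\le\mathsf E:=\int_0^\ell\tr(aR)\,ds-G_\cA(\ell).
\end{equation}

\textbf{Step 2. Smoothing.} Let $S:=[\frac12,\ell-\frac12]$, and let $a_\delta:S\to\cA$ be the mollification of $a$ at a scale $\delta<\frac12$. Averaging \eqref{weak} over translates of $A$ and integrating by parts, we get
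$$\int_S\tr(a_\delta'A-a_\delta A^2)\,ds\le\mathsf E$$
for all smooth transverse $A$ supported in the interior of $S$. By density, the same holds for all transverse $A\in L^2(S)$. Put $\theta:=\ell^{-1/2}$ and
$$e(s):=\max_{A\text{ transverse}}\Big\{\tr\big(a_\delta'(s)A-a_\delta(s)A^2\big)-\frac{\theta c}2|A|^2\Big\}\ge0 .$$
The maximizer is continuous in $s$, so $\int_Se\,ds\le\mathsf E$.

Choose a smooth function $\chi$ supported in the interior of $S$, with $0\le\chi\le1-\theta$, $\chi=1-\theta$ on $[1,\ell-1]$ and $|\chi'|\le3$. The map
$$\tilde a:=\chi a_\delta+(1-\chi)c\,\Id$$
is smooth, takes values in $\cA$, is positive definite, and equals $c\,\Id$ at both ends. For every transverse matrix $A$,
\begin{equation}\label{pointwise}
\tr(\tilde a'A-\tilde aA^2)\le\chi e+C|\chi'||A|-\frac{\theta c}2|A|^2\le\chi e+\frac{C}{\theta}|\chi'|^2 .
\end{equation}
For $\delta$ small enough we also have
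\begin{equation}\label{curv}
\int_0^\ell\tr(\tilde aR)\,ds\ge\int_0^\ell\tr(aR)\,ds-C(1+\theta\ell).
\end{equation}

\textbf{Step 3. Factorization.} Let $A_*(s)$ be the transverse matrix that maximizes the left side of \eqref{pointwise}. It is smooth in $s$, and the maximum equals $\tr(\tilde aA_*^2)$. The first-order condition says that $N:=\tilde a'-A_*\tilde a-\tilde aA_*$ satisfies $\Pi N\Pi=0$. Hence $N=vy^\top+yv^\top$ with $y:=Nv-\frac12\la Nv,v\ra v$. The matrix $B:=A_*+vy^\top\tilde a^{-1}$ then satisfies
$$B\tilde a+\tilde aB^\top=\tilde a',\qquad \Pi B=A_* .$$
Let $Z'=BZ$ with $Z(0)=\sqrt c\,\Id$, and let $J_1,\dots,J_n$ be the columns of $Z$. Then $ZZ^\top=\tilde a$, because both sides solve the same linear initial value problem. Also $\sum_i|\Pi J_i'|^2=|A_*Z|^2=\tr(\tilde aA_*^2)$. By \eqref{pointwise} and \eqref{curv},
$$-\sum_iI(J_i)\ge\int_0^\ell\tr(aR)\,ds-\mathsf E-C(1+\theta\ell+\theta^{-1})\ge G_\cA(\ell)-3C\sqrt\ell .$$
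This proves the lemma.
\end{proof}

\section{Proofs of the main results}\label{s3}

For a $C^2$ function $\phi$ we write $H[\phi](x):=H(x,\nabla\phi(x),D^2\phi(x))$.

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
By Lemma \ref{Lder}, it suffices to show that (i) implies (ii) and that (iii) implies \eqref{lipf}.

\textbf{Step 1.} Assume (i). Let $A$ be a Riccati solution along $\gamma$, and fix $s_0$. Choose a piece of hypersurface through $\gamma(s_0)$ whose signed distance function $d$ has gradient $\dot\gamma(s_0)$ and Hessian $A(s_0)$ at that point. On a small geodesically convex ball around $\gamma(s_0)$, the function $d$ is smooth and $1$-Lipschitz. Along $\gamma$, near $s_0$, we have $d=s-s_0$, $\nabla d=\dot\gamma$ and $D^2d=A$, since the Hessian of a distance function is a Riccati solution.

Extend $d$ from the ball to a $1$-Lipschitz function on $M$, and take $h=-d$ and $f=0$. The probability that $X$ leaves a fixed neighborhood of its starting point within time $t$ is $O(t^2)$, uniformly in the control. It\^o's formula therefore gives
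$$w(t,x)=d(x)+tH[d](x)+o(t)$$
at interior points of the ball. For $s_1<s_2$ near $s_0$, (i) gives
$$w(t,\gamma(s_2))-w(t,\gamma(s_1))\le e^{-\kappa t}(s_2-s_1),$$
with equality at $t=0$. Differentiating at $t=0$, we obtain $H[d](\gamma(s_2))-H[d](\gamma(s_1))\le-\kappa(s_2-s_1)$. This proves (ii).

\textbf{Step 2.} Assume (iii). Let $L>0$ solve $L'=-\kappa L+\Lip f$ with $L(0)>\Lip h$. By the continuity of $w$, it is enough to show that, for every $\delta>0$,
$$w(t,y)-w(t,x)-L(t)\rho(x,y)-\frac\delta{T-t}\le0\qquad\text{on }[0,T)\times M\times M .$$
If this fails, the left side has a positive maximum at some point $(t,x,y)$, and necessarily $t>0$ and $x\ne y$. Let $\gamma:[0,\ell]\to M$ be a minimizing geodesic from $x$ to $y$. Given $\eta>0$, replace $\rho$ by the function $\psi$ of Lemma \ref{Lbar}. The point $(t,x,y)$ remains a local maximum.

Apply the parabolic theorem on sums \cite[Theorem 8.3]{CIL} in normal coordinates at $x$ and at $y$. For every $\epsilon>0$ it gives, with $L=L(t)$,
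$$(q_1,L\dot\gamma(\ell),LY_1)\in\overline{\mathcal P}^{2,+}w(t,y),\qquad(q_0,L\dot\gamma(0),LY_0)\in\overline{\mathcal P}^{2,-}w(t,x)$$
such that
$$q_1-q_0=L'(t)\ell+\frac\delta{(T-t)^2},\qquad\begin{pmatrix}-Y_0&0\\0&Y_1\end{pmatrix}\le D^2\psi(x,y)+\epsilon\,\Id .$$
Thus $Y_0+\epsilon\,\Id$ and $Y_1-\epsilon\,\Id$ satisfy \eqref{matrix}. By \eqref{hjb}, the positive homogeneity of $H$ and Lemma \ref{Lmat},
\begin{align*}
L'(t)\ell+\frac\delta{T^2}&\le L\big[H(y,\dot\gamma(\ell),Y_1)-H(x,\dot\gamma(0),Y_0)\big]+\ell\Lip f\\
&\le L\big[(-\kappa+C_a\eta)\ell+C_a\epsilon\big]+\ell\Lip f .
\end{align*}
Hence $\delta/T^2\le LC_a(\eta\ell+\epsilon)$. The point $(t,x,y)$ does not depend on $\eta$ or $\epsilon$, so this is false when they are small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Each of (c) and (d) implies (b). If (a) fails, Lemma \ref{Lgreen} gives a bounded Riccati solution on $\R$. The function $H$ is bounded along it, so condition (ii) of Theorem \ref{T1} cannot hold with $\kappa>0$. Thus (b) implies (a).

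Assume (a). We claim that there is $\ell$ such that every geodesic of length $\ell$ carries a smooth field $J$ that vanishes at both ends and has $I(J)<0$. Otherwise there are geodesics $\gamma_k:[-k,k]\to M$ on which $I\ge0$ for all such fields. A subsequence converges to a geodesic $\gamma:\R\to M$ on which $I\ge0$ for all compactly supported fields. But a conjugate pair produces a field of negative index on every strictly larger interval. So $\gamma$ has no conjugate points, contrary to (a).

Normalize $J$ so that $\max|J|\le1$. Transferring $J$ to nearby geodesics by parallel frames and using the compactness of $SM$, we find $\kappa>0$ such that $J$ can always be chosen with $-\frac12I(J)>2\kappa\ell$. Now apply Lemma \ref{Lreal} with $k=1$, $c=0$ and $\cA=\{0\le a\le\Id\}$. Together with Theorem \ref{T1}, this gives (c).

For (d), add to $J$ the fields $\sqrt c\,e_1,\dots,\sqrt c\,e_n$, where $(e_i)$ is a parallel orthonormal frame. This changes $-\frac12\sum I$ by $\frac c2\int_0^\ell\Ric(\dot\gamma)\,ds$. For small $c>0$, Lemma \ref{Lreal} therefore applies with $\cA=\{c\,\Id\le a\le(1+c)\Id\}$.

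Finally, if $\pi_1(M)$ is infinite, the universal cover contains a line, and a line has no conjugate points.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Denote the supremum by $\kappa_\cA$. Let $\Sigma$ have covariance in $\cA$, and let $\gamma$ and $A$ be as in the definition of $G_\cA(\ell)$. By Theorem \ref{T1} and Lemma \ref{Lder},
$$F(\ell)-F(0)\le-\kappa(\Sigma)\ell+\frac12\int_0^\ell\mathsf s_\cA(A'+A^2+R)\,ds .$$
Since $A$ vanishes at both ends, $|F(0)|$ and $|F(\ell)|$ are at most $\max|b_0|$. Hence $\kappa(\Sigma)\ell\le\frac12G_\cA(\ell)+2\max|b_0|$. Letting $\ell\to\infty$ and then taking the supremum over $\Sigma$, we get
$$\kappa_\cA\le\liminf_{\ell\to\infty}\frac{G_\cA(\ell)}{2\ell}.$$
On the other hand, Lemma \ref{Ldual}, Lemma \ref{Lreal} and Theorem \ref{T1} give
$$\kappa_\cA\ge\frac{G_\cA(\ell)-C\sqrt\ell}{2\ell}\qquad\text{for every }\ell\ge4 .$$
So the limit exists and equals $\kappa_\cA$.
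\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
By Theorem \ref{T1}, $\kappa(\Sigma)$ depends only on $H$. A system with $a=\Id$ has the same Hamiltonian as the system with noise $(E_l)$ and the same It\^o drift. So Theorem \ref{T3} applies with $\cA=\{\Id\}$. In this case
$$\int_0^\ell\mathsf s_\cA(A'+A^2+R)\,ds=\int_0^\ell\big(\tr A^2+\Ric(\dot\gamma)\big)\,ds,$$
and hence $G_\cA(\ell)=\min_v\int_0^\ell\Ric(\varphi_sv)\,ds$. Averaging over $v$ shows that $G_\cA(\ell)/\ell\le\int\Ric\,d\mu$ for every invariant $\mu$. Any weak limit, as $\ell\to\infty$, of the uniform measures on minimizing orbit segments is invariant and gives equality in the limit. This proves \eqref{ergodic}.

If the limit is positive, the integrals of $\Ric$ tend to $+\infty$ along every geodesic. Conversely, suppose that they do. By compactness there is $\ell_0$ such that along every geodesic the integral exceeds $1$ at some time not later than $\ell_0$. Repeating this along the geodesic gives $G_\cA(\ell)\ge\ell/\ell_0-C$.
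\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
1) On the unit sphere $(S^2,g_0)$, let $\mathcal N$ be the union of the three arcs from pole to pole with longitudes $0$, $2\pi/3$ and $4\pi/3$. Choose a smooth function $\psi\ge0$ with mean $1$ and zero set $\mathcal N$, invariant under the reflections in the planes of these arcs. The solution $\phi$ of $\Delta_{g_0}\phi=1-\psi$ with mean zero has the same symmetries. The metric $g=e^{2\phi}g_0$ has Gauss curvature $e^{-2\phi}\psi$. The three arcs are geodesics of $g$, since they are fixed by reflections, and they meet at angles $2\pi/3$.

No complete geodesic stays in $\mathcal N$, because a geodesic that follows an arc leaves $\mathcal N$ at the pole. Thus $\int\Ric\,d\mu>0$ for every invariant $\mu$, and the minimum in \eqref{ergodic} is positive.

For an uncontrolled system every triple is active. Taking $A=0$ in Theorem \ref{T1}, we get $\kappa(\Sigma)\le-\la b_0,\dot\gamma\ra'$ along each arc $\gamma$. Integrate, and add the three inequalities. The boundary terms cancel, since the three unit tangent vectors at each pole have sum zero. Hence $\kappa(\Sigma)\le0$.

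2) We use the classical principle that bounded Jacobi fields are severely restricted in the absence of conjugate points; compare \cite{Eberlein}. Suppose that $\gamma:\R\to M$ has no conjugate points, and let $A$ be given by Lemma \ref{Lgreen}. A Killing field $Y$ restricts to a Jacobi field along $\gamma$, with $Y$ and $Y'$ bounded and $Y'\perp\dot\gamma$. By \eqref{identity},
$$\la Y'-AY,Y\ra'=|Y'-AY|^2 ,$$
so $Y'-AY\in L^2(\R)$. For two Killing fields $Y$ and $Z$, the skew-symmetry of $DY$ and $DZ$ gives
$$\la[Y,Z],\dot\gamma\ra=\la Y',Z\ra-\la Y,Z'\ra=\la Y'-AY,Z\ra-\la Y,Z'-AZ\ra .$$
The middle expression is constant and the last one belongs to $L^2(\R)$, so they vanish. The brackets span a semisimple Lie algebra, and the action is transitive. Hence $\dot\gamma=0$, a contradiction.

In particular, this applies to the Berger metric obtained from the unit sphere $S^3=SU(2)$ by multiplying the length of the Hopf fibers by $\lambda$. Along its horizontal geodesics $\Ric=4-2\lambda^2$. So the number \eqref{ergodic} is at most $2-\lambda^2$, which is negative for $\lambda>\sqrt2$.
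\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
On a flat torus, Brownian motion has curvature $0$. Conversely, let $\Sigma$ be nondegenerate with $\kappa(\Sigma)\ge0$. We lift everything to $\R^n$, and $\rho$ now denotes the distance of the lifted metric. As in the Cheeger-Gromoll splitting theorem \cite{CG}, the strong maximum principle will be applied to a function of Busemann type. We use the following consequence of Lemmas \ref{Lbar} and \ref{Lmat}, obtained by letting $\eta\to0$. If $\phi_0,\phi_1$ are $C^2$ and $\phi_1(y)-\phi_0(x)-\rho(x,y)$ has a local maximum at a point with $x\ne y$, then
\begin{equation}\label{twopoint}
H[\phi_1](y)\le H[\phi_0](x).
\end{equation}

\textbf{Step 1. The cell problem.} In the coordinates of $\R^n$, $H$ is a uniformly elliptic Bellman operator with periodic Lipschitz coefficients. For each Euclidean unit vector $P$, there is therefore a unique pair $(\lambda_P,w_P)\in\R\times C^2(\R^n)$ such that
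$$H[w_P]=\lambda_P,\qquad w_P(0)=0,\qquad w_P(x)-P\cdot x\ \text{ is periodic},$$
and these periodic functions are bounded in $C^{2,\alpha}$ for some $\alpha>0$. This is the standard solvability of the ergodic problem \cite{AL}, together with the Evans-Krylov-Safonov estimate \cite{Safonov}. By uniqueness and compactness, $P\mapsto w_P$ is continuous into $C^2_{\rm loc}$.

Fix $P$, and put $\omega(r):=\max\{w_P(y)-w_P(x):\rho(x,y)\le r\}$. This function is nondecreasing and subadditive. So $N_P:=\lim_{r\to\infty}\omega(r)/r$ exists, and $\omega(r)\ge N_Pr$. For $k\in\mathbb Z^n$ and $j\in\mathbb N$ we have $jP\cdot k\le\omega(j\rho(x,x+k))$. It follows that $P\cdot k\le N_P\rho(x,x+k)$, and in particular $N_P>0$.

Put $w:=w_P/N_P$ and $\lambda:=\lambda_P/N_P$, so that $H[w]=\lambda$. Every point lies within a bounded distance of $x+\mathbb Z^n$. Hence $w(y)-w(x)-\rho(x,y)$ is bounded above. Since $\omega(r)\ge N_Pr$, it is nonnegative for some pairs with $x\in[0,1]^n$ and $|y|$ arbitrarily large. Consequently,
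$$\bar w(x):=\limsup_{|y|\to\infty}\big(w(y)-\rho(x,y)\big)$$
is finite and $1$-Lipschitz, and $\bar w-w$ is periodic. The suprema over $\{|y|\ge r\}$ are $1$-Lipschitz in $x$, so they converge to $\bar w$ locally uniformly.

\textbf{Step 2. The function $\bar w-w$ is constant.} Let $\phi$ be $C^2$, and suppose that $\bar w-\phi$ has a strict maximum $0$ at the center $x_0$ of a closed ball $B$. Choose $y_k$ with $r_k:=|y_k|/2\to\infty$ and $w(y_k)-\rho(x_0,y_k)\to\bar w(x_0)$. With $p_k(y):=|y-y_k|^2/r_k^2$, maximize
$$w(y)-p_k(y)-\phi(x)-\rho(x,y)\qquad\text{over }B\times\{|y-y_k|\le r_k\}.$$
This function is at most $\bar w(x)-\phi(x)-p_k(y)+o(1)$, uniformly, and its value at $(x_0,y_k)$ is $o(1)$. So the maximizers $(\hat x_k,\hat y_k)$ satisfy $\hat x_k\to x_0$ and $p_k(\hat y_k)\to0$. For large $k$ they are interior points, and $\hat x_k\ne\hat y_k$. The first two derivatives of $p_k$ at $\hat y_k$ are $O(1/r_k)$. Hence \eqref{twopoint} gives
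$$\lambda-O(1/r_k)\le H[w-p_k](\hat y_k)\le H[\phi](\hat x_k),$$
and therefore $H[\phi](x_0)\ge\lambda$.

We have shown that $H[\bar w]\ge\lambda$ in the viscosity sense. Since $H$ is subadditive in its last two arguments and $w$ is $C^2$, it follows that $H[\bar w-w]\ge0$ in the same sense. The periodic function $\bar w-w$ attains its maximum. By the strong maximum principle for viscosity subsolutions of uniformly elliptic equations \cite{BDL}, it is constant.

\textbf{Step 3. All geodesics minimize.} By Step 2, $w$ is $1$-Lipschitz. Fix $x$, and choose $y_k\to\infty$ with $w(y_k)-\rho(x,y_k)\to\bar w(x)$. Along a subsequence, minimizing geodesics from $x$ to $y_k$ converge to a ray $\gamma$, and the definition of $\bar w$ gives $\bar w(\gamma(s))\ge\bar w(x)+s$. Thus $w(\gamma(s))=w(x)+s$ for $s\ge0$, which forces $\dot\gamma(0)=\nabla w(x)$.

It follows that $N_P=|\nabla w_P(x)|$ is continuous in $P$, and that
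$$\nu:S^{n-1}\to S_xM,\qquad\nu(P):=\nabla w_P(x)/N_P ,$$
is a continuous map whose values are initial velocities of rays. The maps
$$P\longmapsto\frac{\exp_x(s\nu(P))-x}{s},\qquad s>0,$$
take values in $\R^n\setminus\{0\}$ and converge uniformly to $\nu$ as $s\to0$. Moreover,
$$P\cdot\big(\exp_x(s\nu(P))-x\big)\ge sN_P-C>0$$
for all $P$ when $s$ is large. So $\nu$ is homotopic in $\R^n\setminus\{0\}$ to the inclusion of $S^{n-1}$. It has nonzero degree and is therefore onto $S_xM$.

Thus every geodesic of the universal cover is minimizing, and $g$ has no conjugate points. By the theorem of Burago and Ivanov \cite{BI}, a Riemannian torus without conjugate points is flat.
\end{proof}

\end{document}
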